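# The Exact Limit Law of the Wasserstein Projection Test for Fairness under a Utility Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An audit often has to decide whether a policy is both approximately fair and sufficiently useful. Chen, Tan, Blanchet and Qin proposed a Wasserstein projection statistic for this problem, stated a stochastic upper bound for it, and left its refinement open. We determine the exact limit law. The covariates may be discrete or lie on the boundary of their domain, and the two score distribution functions may cross or coincide on intervals. Under two assumptions, neither of which can be deleted, the limit is the value of a convex program with Gaussian data, and we characterize when the projection has order $1/N$. The limit also shows that the earlier bound needs correction. We then give a bootstrap test whose size is at most $\alpha+CN^{-1/16}$ over the entire null hypothesis, with no condition on the covariate law. The test is asymptotically exact at nondegenerate boundary points.

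## 1. Introduction

Policies in lending, pricing and medicine are expected to treat protected groups similarly and also to perform well. An auditor who sees a finite sample must decide whether a shortfall in either respect exceeds sampling error. Chen et al. (2025) measure the shortfall by transporting the empirical covariate law to the nearest law under which the policy has utility at least $r$ and satisfies strong demographic parity (SDP) up to $\epsilon$. Their Theorem 3.2 states a stochastic upper bound for $N$ times the transport cost.

An upper bound gives neither an exact critical value nor the power of the test. The obstacle to an exact law is that approximate SDP consists of infinitely many linear inequalities. When the two score distribution functions agree on an interval, infinitely many of them can bind together. When a score has an atom, the cheapest transport may split it, an effect that a linearization misses. This paper handles both phenomena.

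### 1.1. Overview of the Results

Our contributions are the following.

1. We prove an exact limit law under the null and under local violations of it, with a necessary and sufficient condition for the rate $1/N$ (Theorem 3.2). It requires no density, matrix inverse or fixed-point hypothesis.
2. We obtain explicit forms of the limit (Corollaries 3.3 and 3.4). One covers the statistic that Chen et al. compute, which in general differs from the one they define.
3. We calibrate the test uniformly over all null distributions, and find its asymptotic size and local power (Theorem 3.5).
4. We show that the earlier bound can fail, and that neither assumption of our limit theorem can be deleted (Section 4). In particular, the statistic may have no limit law even for a smooth policy.

### 1.2. Related Work

Wasserstein projection inference goes back to Blanchet et al. (2019), and Lin et al. (2024) give higher-order expansions. Taskesen et al. (2021), Si et al. (2021) and Li et al. (2025) apply it to fairness, the last two also with tolerances. These works have finitely many constraints. Si et al. (2020) obtain a limit for certain infinite families of moment equalities, and Ruan (2026) proves central limit theorems at scale $\sqrt N$ for projections in the convex order. We know of no earlier exact law for the statistic studied here.

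Limits of plug-in transport distances are well developed; see del Barrio et al. (2019), Berthet and Fort (2019) and Hundrieser et al. (2024). They correspond to the case $V=0$ of our functional $\Psi$ below. Random velocities are standard in Wasserstein geometry (Ambrosio et al., 2008). Aussedat (2026) studies how differently absolutely continuous and singular measures react to small shifts, a phenomenon related to Example 4.3.

Our critical value uses three devices from the literature on moment inequalities: moment selection (Andrews and Soares, 2010), contact set estimation (Linton et al., 2010), and a small safety margin (Andrews and Shi, 2013).

### 1.3. Notations

We write $Qg=\int g\,dQ$, $\mathbb E[\xi;A]=\mathbb E[\xi\mathbf 1_A]$ and $x_\pm=\max(\pm x,0)$. The gradient of $g$ is $Dg$, and $\Rightarrow$ denotes convergence in distribution. We set $\min\emptyset=\infty$. Elements of $L^1[0,1]$ are extended by zero to $\mathbb R$.

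## 2. Problem Setup and Preliminaries

The covariates $X_1,\dots,X_N$ are i.i.d. with law $P$ on $\mathcal X\subset\mathbb R^d$, and $\hat P_N$ is their empirical law. An individual with covariate $x$ and sensitive attribute $a\in\{0,1\}$ is treated with probability $\pi_a(x)$.

### 2.1. Utility

Let $m_w(x,a)\in[0,B]$ be the conditional mean outcome under treatment $w$, and let $p_a(x)$ be the conditional probability of attribute $a$. Under unconfoundedness the expected utility is $PM$, where
$$M(x)=\sum_a p_a(x)\{m_1(x,a)\pi_a(x)+m_0(x,a)(1-\pi_a(x))\}.$$
Throughout, $\mathcal X$ is compact and convex, and $\pi_0,\pi_1,M$ are known and continuously differentiable on a neighborhood of $\mathcal X$. The proofs of Chen et al. also use compactness, convexity and this smoothness.

### 2.2. Optimal Transport and Wasserstein Distance

Let $\mathcal W_p$ be the $p$-Wasserstein distance for the Euclidean norm. The tangent cone $\mathcal T(x)$ is the closure of $\{s(y-x):s\ge0,\ y\in\mathcal X\}$.

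**Definition 2.1.** A *velocity* is a random vector $V$, jointly distributed with $X\sim P$, such that $\mathbb E\|V\|^2<\infty$ and $V\in\mathcal T(X)$ almost surely.

A velocity need not be a function of $X$, so it can split mass.

### 2.3. Approximate Strong Demographic Parity

Following Jiang et al. (2020) and Chen et al., put
$$H_Q(\tau)=Q(\pi_1>\tau)-Q(\pi_0>\tau),\qquad \Phi(Q)=\|H_Q\|_1 .$$
The law $Q$ satisfies $\epsilon$-approximate SDP if $\Phi(Q)\le\epsilon$.

Write $H=H_P$. The *contact set* is $\mathcal C=\{\tau\in\mathbb R:H(\tau)=0\}$. Let $\mu$ be the sum of the laws of $\pi_0(X)$ and $\pi_1(X)$, and let $\mathcal A$ be its set of atoms. The function $H$ is right-continuous, and continuous off $\mathcal A$.

## 3. Testing Utility-Constrained Fairness via Optimal Transport

For $\epsilon\ge0$, the null hypothesis is $P\in\mathcal F_{r,\epsilon}=\{Q:\Phi(Q)\le\epsilon,\ QM\ge r\}$. The test statistic is
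$$T_N=N\mathcal R_{r,\epsilon}(\hat P_N),\qquad \mathcal R_{r,\epsilon}(\hat P_N)=\min_{Q\in\mathcal F_{r,\epsilon}}\mathcal W_2^2(Q,\hat P_N).$$

### 3.1. Strong Duality

**Theorem 3.1 (Strong Duality).** With $f$ ranging over Lipschitz functions on $[0,1]$,
$$\mathcal R_{r,\epsilon}(\hat P_N)=\sup_{\lambda\ge0,\,f}\Big\{\lambda r-\epsilon\operatorname{Lip}(f)+\frac1N\sum_{i=1}^N\min_{x\in\mathcal X}\big[\|x-X_i\|^2+f(\pi_1(x))-f(\pi_0(x))-\lambda M(x)\big]\Big\}.$$

This is a routine minimax argument. We record it because it differs from the dual of Chen et al. Their Lemma A.3 identifies $\Phi(Q)$ with $Q|\pi_1-\pi_0|$, which is correct if $\pi_1\ge\pi_0$ but not in general. For $Q$ uniform on $[0,1]$, $\pi_1=x$ and $\pi_0=1-x$, the two values are $0$ and $1/2$.

Their dual instead computes the projection onto $\{Q:Q|\pi_1-\pi_0|\le\epsilon,\ QM\ge r\}$. We denote $N$ times the cost of that projection by $T_N^{\rm pt}$, and we treat both statistics.

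### 3.2. Asymptotics for the Projection Distance

To include local violations, we fix $P$ and allow thresholds $(r_N,\epsilon_N)$ with
$$\beta_N:=\sqrt N\,\big(\epsilon_N-\Phi(P),\ PM-r_N\big)\longrightarrow\beta=(\beta_1,\beta_2)\in(-\infty,\infty]^2. \tag{1}$$
For fixed thresholds under the null, $\beta_j=0$ if constraint $j$ binds and $\beta_j=\infty$ otherwise.

**Assumption 3.1.** For $a=0,1$, the measure $\mathbb P(\pi_a(X)\in\cdot\,,\ D\pi_a(X)\ne0)$ is absolutely continuous on $\mathcal C\setminus\mathcal A$.

This excludes only singular continuous mass on the contact set. By the implicit function theorem, it holds for every mixture of a discrete law and a law with a density. It also holds for any $P$ such that $\mathcal C\cap\operatorname{supp}\mu$ is countable.

For a velocity $V$, let $U_a=D\pi_a(X)^TV$. The motion of the non-atomic score mass is recorded by the signed measure
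$$\sigma_V(E)=\sum_a(2a-1)\,\mathbb E[U_a;\ \pi_a(X)\in E\setminus\mathcal A].$$
By Assumption 3.1, its restriction to $\mathcal C$ has a density $j_V$, which we set to zero off $\mathcal C$. For $s\in\mathcal A$ and $u\in\mathbb R$, put
$$k_{s,V}(u)=\sum_a(2a-1)\,\mathbb E\big[\mathbf 1\{U_a>u\}-\mathbf 1\{0>u\};\ \pi_a(X)=s\big].$$
Let $H_s(u)$ equal $H(s-)$ for $u<0$ and $H(s)$ for $u\ge0$. For $h\in L^1[0,1]$, define
$$\Psi(h,V)=\int_{\mathcal C^c}\operatorname{sgn}(H)\,(h\,d\tau+d\sigma_V)+\int_{\mathcal C}|h+j_V|\,d\tau+\sum_{s\in\mathcal A}\int_{\mathbb R}\big(|H_s+k_{s,V}|-|H_s|\big)\,du. \tag{2}$$
The series converges absolutely, since $\sum_s\|k_{s,V}\|_1\le\sum_a\mathbb E|U_a|$. The functional $\Psi$ is the first-order change of $\Phi$ caused jointly by a sampling error $h$ and a transport $V$.

Let $Z=(\overline H,\overline M)$ be the centered Gaussian element of $L^2[0,1]\times\mathbb R$ with the covariance of $\theta(X)$, where
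$$\theta(x)=\big(\mathbf 1\{\pi_1(x)>\cdot\}-\mathbf 1\{\pi_0(x)>\cdot\},\ M(x)\big).$$
For each value of $Z$, minimize over velocities:
$$L_\beta=\min\Big\{\mathbb E\|V\|^2:\ \Psi(\overline H,V)\le\beta_1,\quad \overline M+\mathbb E[DM(X)^TV]\ge-\beta_2\Big\}. \tag{3}$$
The expectations are taken with $Z$ held fixed. This program is convex in the law of $(X,V)$.

**Assumption 3.2.** With positive probability, some velocity satisfies both inequalities in (3) strictly.

Call $V$ *improving* if $\Psi(0,V)<0$ when $\beta_1<\infty$, and $\mathbb E[DM(X)^TV]>0$ when $\beta_2<\infty$. Appendix A.3 shows that each of the following implies Assumption 3.2:

- (i) The thresholds converge to $(r,\epsilon)$, and some $Q_0$ carried by $\operatorname{supp}P$ has $\Phi(Q_0)<\epsilon$ and $Q_0M>r$.
- (ii) An improving velocity exists.
- (iii) Both $\beta_1$ and $\beta_2$ are positive.

Condition (i) involves no gradients. Condition (iii) allows an exactly fair $P$ with tolerance of order $N^{-1/2}$.

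**Theorem 3.2 (Exact Limit Law).** Suppose that (1) and Assumptions 3.1 and 3.2 hold.

(a) $T_N\Rightarrow L_\beta$ in $[0,\infty]$.

(b) For fixed thresholds under the null, the law of $L_\beta$ has no atom in $(0,\infty)$. Moreover, $T_N=O_P(1)$ if and only if an improving velocity exists.

For continuous scores the program has an explicit value.

**Corollary 3.3.** In the setting of Theorem 3.2(b), suppose that $\mathcal A=\emptyset$ and $P(\partial\mathcal X)=0$. Then, with $0/0=0$,
$$L_\beta=\sup_{w,\lambda,g}\ \frac{\big(\int g\overline H\,d\tau-\lambda\overline M\big)_+^2}{P\|g(\pi_1)D\pi_1-g(\pi_0)D\pi_0-\lambda DM\|^2}.$$
Here $w,\lambda\ge0$, and $g$ is Borel with $|g|\le w$ and $g=w\operatorname{sgn}H$ off $\mathcal C$. We require $w=0$ if the fairness constraint is slack, and $\lambda=0$ if the utility constraint is slack.

If $\mathcal C$ meets the convex hull of $\operatorname{supp}\mu$ in a Lebesgue null set, one may take $g=w\operatorname{sgn}H$, leaving only two variables.

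For $T_N^{\rm pt}$, Assumption 3.1 is not needed. Let $\Delta=\pi_1-\pi_0$, and let $(\overline\Pi,\overline M)$ be centered Gaussian with the covariance of $(|\Delta(X)|,M(X))$.

**Corollary 3.4.** Replace $\Phi(P)$ in (1) by $P|\Delta|$, and replace $\Psi(\overline H,V)$ in (3) by
$$\overline\Pi+\mathbb E[\operatorname{sgn}(\Delta)D\Delta^TV]+\mathbb E\big[|D\Delta^TV|;\ \Delta=0\big].$$
Then Theorem 3.2 holds for $T_N^{\rm pt}$ under Assumption 3.2 alone.

Suppose that both constraints bind and that $(\overline\Pi,\overline M)$ is nondegenerate. Then Assumption 3.2 holds, and the limit vanishes with probability $\mathbb P(\overline\Pi\le0\le\overline M)<1/2$. The bound of Chen et al. contains the factor $\mathbf 1\{\overline M\ge0,\overline\Pi\ge0\}$, so it vanishes with probability at least $1/2$. It therefore fails to dominate the limit at every such $P$, however its inverse matrices are interpreted.

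### 3.3. Computations

Restricting $f$ in Theorem 3.1 to be piecewise linear on $m$ equal intervals gives a finite-dimensional concave maximization, although the inner problems may be nonconvex. Interpolation changes a 1-Lipschitz function by at most $1/(2m)$, so the restricted value lies between $\mathcal R_{r,\epsilon+1/m}$ and $\mathcal R_{r,\epsilon}$. By Theorem 3.2, the limit is unchanged if $m/\sqrt N\to\infty$.

For the critical value, put $\kappa=N^{-1/4}$, $\delta=N^{-1/16}$, $\hat H=H_{\hat P_N}$, and
$$\tilde H=\operatorname{sgn}(\hat H)(|\hat H|-\kappa)_+,\qquad \hat\beta=\sqrt N\Big((\epsilon-\Phi(\hat P_N)-\kappa)_+,\ (\hat P_NM-r-\kappa)_+\Big).$$
Draw independent standard normal variables $\xi_i$, and set
$$Z^*=(H^*,M^*)=N^{-1/2}\sum_i\xi_i\big(\theta(X_i)-\hat P_N\theta\big).$$
Let $T_N^*$ be the minimum of $N\mathcal W_2^2(Q,\hat P_N)$ subject to
$$\big\|\sqrt N(\tilde H+H_Q-\hat H)+H^*\big\|_1\le\sqrt N\|\tilde H\|_1+\hat\beta_1-\delta,$$
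$$M^*+\sqrt N(Q-\hat P_N)M\ge-\hat\beta_2+\delta .$$
Let $\hat q\in[0,\infty]$ be the conditional $(1-\alpha)$ quantile of $T_N^*$ given the data. The test rejects when $T_N>\hat q$. It requires no estimate of a density or of the set $\mathcal A$.

**Theorem 3.5 (Size and Power).** Let $0<\alpha<1$.

(a) For all $N,r,\epsilon$,
$$\sup_{P\in\mathcal F_{r,\epsilon}}\mathbb P(T_N>\hat q)\le\alpha+CN^{-1/16}.$$
The constant $C$ depends only on $B$, the diameter of $\mathcal X$, and the Lipschitz constants of $\pi_0,\pi_1,M$.

(b) Let $P\in\mathcal F_{r,\epsilon}$ satisfy Assumption 3.1 and admit an improving velocity. Suppose its null limit $L$ has $\mathbb P(L=0)<1-\alpha$, and let $q$ be the $(1-\alpha)$ quantile of $L$. Then the rejection probability tends to $\alpha$. If the test is instead run at thresholds $(r,\epsilon)+O(N^{-1/2})$ satisfying (1), the rejection probability tends to $\mathbb P(L_\beta>q)$, provided $\mathbb P(L_\beta=q)=0$.

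(c) Suppose some law $Q_0$ on $\mathcal X$ has $\Phi(Q_0)<\epsilon$ and $Q_0M>r$. Then the rejection probability tends to one at every $P\notin\mathcal F_{r,\epsilon}$.

For $\alpha<1/2$, the condition on $\mathbb P(L=0)$ in (b) holds if utility binds and $\overline M$ is nondegenerate. It also holds if fairness binds and $\int\operatorname{sgn}(H)\overline H$ is nondegenerate. In either case $V=0$ is infeasible with probability at least $1/2$.

## 4. Examples

**Example 4.1 (A regular case).** Let $X$ be uniform on $[0,1]^2$, with $\pi_1=x_1$, $\pi_0=x_1/2$, $M=x_2$, $\epsilon=1/4$ and $r=1/2$. Here $T_N=T_N^{\rm pt}$, and Corollary 3.3 gives
$$T_N\Rightarrow\tfrac1{12}\big((\xi_1)_+^2+(\xi_2)_+^2\big)$$
for independent standard normal $\xi_1,\xi_2$. This limit is positive with probability $3/4$. The earlier upper bound is positive with probability at most $1/4$.

**Example 4.2 (Assumption 3.2 cannot be deleted).** On $\mathcal X=[-1,2]$, let $P=(\delta_0+\delta_1)/2$ and
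$$M=(x+1)/4,\qquad \pi_1=M+x^2(1-x)^2/16,\qquad \pi_0=0,\qquad \epsilon=r=3/8.$$
A feasible $Q$ has $Q\pi_1\le3/8\le QM$, which forces $Q=P$. Hence $T_N=|\sum_iX_i-N/2|\to\infty$ in probability. Yet Assumption 3.1 holds, and the constraints in (3) reduce to $\overline M+\mathbb EV/4=0$. Thus $L_\beta=16\overline M^2<\infty$.

**Example 4.3 (Without Assumption 3.1 there may be no limit).** Let $\mathcal X=[\frac18,\frac38]\times[-\frac18,\frac18]\times[0,5]$. Using a smooth partition of unity in $x_3$, prescribe the functions near four planes as follows.

| near $x_3=$ | $\pi_1$ | $\pi_0$ | $M$ |
|---|---|---|---|
| 1 | $x_1+x_2$ | $x_1$ | $1+x_2$ |
| 2 | $x_1+x_2$ | $x_1$ | $1-x_2$ |
| 3 | $3/4+x_2$ | $1/2$ | $1$ |
| 4 | $1$ | $1$ | $2$ |

In this example, subscripts on $X$ and $V$ denote coordinates. Let $X_1$ have a law $\nu$ on $[\frac15,\frac3{10}]$, let $X_2=0$, and let $X_3$ be independent and uniform on $\{1,2,3,4\}$. Take $\epsilon=1/16$ and $r=5/4$. Both constraints bind, and a point mass on the fourth plane verifies condition (i). We claim that $T_N$ has no limit law for some $\nu$.

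We have $H=\frac14\mathbf 1_{[1/2,3/4)}$ and $Z=(G_3\mathbf 1_{[1/2,3/4)},G_4)$, where $(G_3,G_4)$ is a nondegenerate Gaussian pair whose law does not depend on $\nu$. Put $\chi=\mathbf 1\{X_3=1\}-\mathbf 1\{X_3=2\}$. When Assumption 3.1 holds, the constraints in (3) are
$$G_3/4+\mathbb E[V_2;X_3=3]+J(V)\le0,\qquad G_4+\mathbb E[\chi V_2]\ge0,$$
where $J\ge0$ is the contribution of $[\frac15,\frac3{10}]$ to (2). If $J$ is omitted, the unique minimizer is
$$V^\circ=\big(0,\ 2(G_4)_-\chi-(G_3)_+\mathbf 1\{X_3=3\},\ 0\big).$$

If $\nu$ has a density, then $\sigma_{V^\circ}=0$ and $J(V^\circ)=0$. So $V^\circ$ is optimal.

If $\nu$ has finite support, $J(V)$ is half the $\nu$-average over $s$ of the $\mathcal W_1$ distance between the laws of $V_1+V_2$ and $V_1$ given $X_1=s$ and $X_3\le2$. By convexity of $\mathcal W_1$, we may make $(X_3,V)$ independent of $X_1$. The value is therefore the same for all such $\nu$. Now $J(V^\circ)=(G_4)_-$, so $V^\circ$ is infeasible when $G_3>0>G_4$. Since a finite minimum in (3) is attained, the value is then strictly larger than before.

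Thus $\mathbb E_\nu\arctan T_N$ tends to a constant $\ell_1$ for every $\nu$ with a density, and to a constant $\ell_2>\ell_1$ for every finitely supported $\nu$. For each $N$ this expectation is weakly continuous in $\nu$, because $T_N$ is continuous in the sample. With $\gamma=(\ell_2-\ell_1)/3$, the sets
$$\bigcup_{N\ge n}\{\nu:\mathbb E_\nu\arctan T_N<\ell_1+\gamma\},\qquad \bigcup_{N\ge n}\{\nu:\mathbb E_\nu\arctan T_N>\ell_2-\gamma\}$$
are open and dense for every $n$. Baire's theorem gives a $\nu$ in all of them, which proves the claim.

## 5. Discussion

The projection statistic has an exact limit under conditions that admit atoms, ties and boundary mass. Its size can be controlled even where no limit exists.

Three questions remain. First, Theorem 3.2 does not cover $\epsilon_N\equiv0$, where Assumption 3.2 fails; our test is valid there but may be trivial. Second, we treat $\pi_0,\pi_1,M$ as known. Third, we have not optimized the exponent $1/16$ or studied the tuning constants numerically.

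## Appendix A. Proofs

### A.1. Proof of Strong Duality

We use Sion's minimax theorem in the following form. A separately continuous convex–concave function on a product of convex sets satisfies $\min\sup=\sup\min$ if the minimizing set is compact.

Since $Q[f(\pi_1)-f(\pi_0)]=\int f'H_Q$, the supremum of this quantity over 1-Lipschitz $f$ is $\Phi(Q)$. For a law of $(X',Y)$ on $\mathcal X^2$ with $X'\sim\hat P_N$, consider
$$\mathbb E\big[\|Y-X'\|^2+f(\pi_1(Y))-f(\pi_0(Y))-\lambda M(Y)\big]+\lambda r-\epsilon\operatorname{Lip}(f).$$
Its supremum over $(\lambda,f)$ is the transport cost if the law of $Y$ is feasible, and $\infty$ otherwise. These joint laws form a weakly compact convex set. Exchanging the two optimizations and minimizing separately at each $X_i$ proves Theorem 3.1. ∎

### A.2. Useful Lemmas

Let $\mathbb B=L^1[0,1]\times\mathbb R$, with norm $\|(h,u)\|=\max(\|h\|_1,|u|)$ and closed unit ball $\mathbb U$. The map $\theta:\mathcal X\to\mathbb B$ is Lipschitz, say with constant $K$, and $Q\theta=(H_Q,QM)$. Constants $C$ have the dependence stated in Theorem 3.5(a).

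The map $\theta$ is also bounded in the Hilbert space $\mathbb H=L^2[0,1]\times\mathbb R$, whose norm dominates that of $\mathbb B$. Hence
$$Z_N:=\sqrt N(\hat P_N-P)\theta\Rightarrow Z\ \text{ in }\mathbb B,\qquad \mathbb E\|Z_N\|\le C.$$

The changes achievable with transport budget $c\geq0$ form the set
$$\mathcal K_N(Q,c)=\{\sqrt N(Q'-Q)\theta:\ N\mathcal W_2^2(Q',Q)\le c\}.$$
It is compact and convex, contains $0$, and lies in $K\sqrt c\,\mathbb U$. For a convex 1-Lipschitz function $v$ on $\mathbb B$, let
$$\Gamma_N^Q(z,c;v)=\min_{k\in\mathcal K_N(Q,c)}v(z+k).$$
This is 1-Lipschitz in $z$, nonincreasing in $c$, and jointly convex, since $\mathcal W_2^2(\cdot,Q)$ is convex. We use the functions
$$v_N^{G,b}(h,u)=\max\{I_N^G(h)-b_1,\ -u-b_2\},\qquad I_N^G(h)=\|\sqrt NG+h\|_1-\|\sqrt NG\|_1 .$$
With $v_N=v_N^{H,\beta_N}$ and $\hat v_N=v_N^{\tilde H,\hat\beta}$, the definitions give
$$T_N\le c\iff\Gamma_N^{\hat P_N}(Z_N,c;v_N)\le0,\qquad T_N^*\le c\iff\Gamma_N^{\hat P_N}(Z^*,c;\hat v_N)\le-\delta. \tag{4}$$
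If $G$ lies pointwise between $0$ and $H$, the triangle inequality gives
$$I_N^G(h)\ge I_N^H(h)\ge\int gh\quad\text{whenever } |g|\le1\text{ and }g=\operatorname{sgn}H\text{ off }\mathcal C. \tag{5}$$

The first lemma replaces $\hat P_N$ by $P$ for all budgets at once.

**Lemma A.1.** Let $\eta=N^{-1/8}$. There is a random $\rho_N\ge0$ with $\mathbb E\rho_N\le C\eta$ such that, for all $z,c,v$, the values $\hat\Gamma=\Gamma_N^{\hat P_N}(z,c;v)$ and $\Gamma^P=\Gamma_N^P(z,c;v)$ satisfy
$$|\hat\Gamma-\Gamma^P|\le\rho_N+\eta K\sqrt c. \tag{6}$$
If $v(0)\le0$, then also
$$(1+\eta)\Gamma^P-\rho_N-\eta\|z\|\le\hat\Gamma\le(1-\eta)\Gamma^P+\rho_N+\eta\|z\|. \tag{7}$$

*Proof.* For $\ell$ in the dual unit ball of $\mathbb B$, the function $\psi=\ell\circ\theta$ has the form $f(\pi_1)-f(\pi_0)+\lambda M$, with $\operatorname{Lip}(f)\le1$, $f(0)=0$ and $|\lambda|\le1$. Sion's theorem, applied to couplings, gives
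$$\max_{k\in\mathcal K_N(Q,c)}\ell(k)=\sqrt N\inf_{\gamma\ge0}\{\gamma c/N+Qg_{\psi,\gamma}\}, \tag{8}$$
where $g_{\psi,\gamma}(x)=\max_{y\in\mathcal X}\{\psi(y)-\psi(x)-\gamma\|x-y\|^2\}$.

Let $\mathcal G$ be the class of these functions. They satisfy
$$0\le g_{\psi,\gamma}\le\min\{C,K^2/(4\gamma)\},\qquad \|g_{\psi,\gamma}-g_{\psi',\gamma'}\|_\infty\le2\|\psi-\psi'\|_\infty+C|\gamma-\gamma'|.$$
The functions $f$ have uniform covering number at most $e^{C/\xi}$ at scale $\xi\le1$. By these bounds, so does $\mathcal G$.

Take $\xi=N^{-1/4}$, and partition $\mathcal G$ into at most $e^{C/\xi}$ cells of uniform diameter at most $\xi$. In cell $j$, choose $g_j$ whose mean $Pg_j$ is within $1/N$ of the infimum over the cell. By Hoeffding's inequality, the empirical process has sub-Gaussian increments for the uniform norm. Dudley's entropy bound therefore gives
$$\mathbb E\sup_{\|g-g'\|_\infty\le\xi}\sqrt N\,|(\hat P_N-P)(g-g')|\le C\int_0^\xi u^{-1/2}du\le C\sqrt\xi .$$
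Also $Pg_j^2\le C\,Pg_j$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-y}$ every $j$ satisfies
$$|(\hat P_N-P)g_j|\le\eta Pg_j+\frac{C(\xi^{-1}+y)}{\eta N}.$$
Define $\rho_N=\sqrt N\sup_{g\in\mathcal G}\big(|(\hat P_N-P)g|-\eta Pg\big)_+$. Since $Pg_j\le Pg+1/N$ throughout cell $j$,
$$\mathbb E\rho_N\le C\big(\sqrt\xi+(\xi\eta\sqrt N)^{-1}+N^{-1/2}\big)\le C\eta .$$

Insert $(1-\eta)Pg-\rho_N/\sqrt N\le\hat P_Ng\le(1+\eta)Pg+\rho_N/\sqrt N$ into (8), and use $\gamma c\ge0$. Hahn–Banach separation then yields
$$(1-\eta)\mathcal K_N(P,c)\subset\mathcal K_N(\hat P_N,c)+\rho_N\mathbb U,\qquad \mathcal K_N(\hat P_N,c)\subset(1+\eta)\mathcal K_N(P,c)+\rho_N\mathbb U.$$
This proves (6). For (7), combine the inclusions with $v(z)\le\|z\|$ and the convexity inequalities
$$v(z+(1-\eta)k)\le(1-\eta)v(z+k)+\eta v(z),$$
$$(1+\eta)v(z+k)\le v(z+(1+\eta)k)+\eta v(z).\qquad∎$$

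**Lemma A.2.** Suppose Assumption 3.1 holds. Let $H_N$ lie between $0$ and $H$ and converge uniformly to $H$, and let $b_N\to\beta\ne(\infty,\infty)$. For every $z=(h,u)$ and $c\ge0$,
$$\Gamma_N^P(z,c;v_N^{H_N,b_N})\to\Gamma(z,c):=\min_{\mathbb E\|V\|^2\le c}\max\big\{\Psi(h,V)-\beta_1,\ -u-\mathbb E[DM^TV]-\beta_2\big\},$$
and the minimum is attained.

*Proof.* Write $t=N^{-1/2}$ and $I_N=I_N^{H_N}$.

*Step 1: two sequences of transports.* For the lower bound, work along a subsequence attaining the lower limit. Represent a minimizer as the law of $X+tV_N$, with $\mathbb E\|V_N\|^2\le c$. Along a further subsequence, $(X,V_N)\Rightarrow(X,V)$ with $\mathbb E\|V\|^2\le c$.

The first marginal is fixed and $\|V_N\|$ is uniformly integrable. Lusin approximation in $x$ therefore gives the standard stable convergence property
$$\mathbb E\varphi(X,V_N)\to\mathbb E\varphi(X,V) \tag{9}$$
for every Borel $\varphi$ that is uniformly Lipschitz in its second argument and has $\varphi(\cdot,0)$ bounded. Taking $\varphi(x,v)=\operatorname{dist}(v,\mathcal T(x))$ shows that $V$ is a velocity.

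For the upper bound, start from any velocity $V$ with $\mathbb E\|V\|^2\le c$. Let $X+tV_N$ be the Euclidean projection of $X+tV$ onto $\mathcal X$. Then $\|V_N\|\le\|V\|$ and $V_N\to V$ in $L^2$.

In both cases, let $(k_N,u_N)$ be the corresponding element of $\mathcal K_N(P,c)$. Uniform continuity of the gradients and uniform integrability give
$$\mathbb E|\phi(X+tV_N)-\phi(X)-tD\phi(X)^TV_N|=o(t),\qquad\phi\in\{\pi_0,\pi_1,M\}.$$
Thus $u_N\to\mathbb E[DM^TV]$. It remains to prove $\liminf I_N(h+k_N)\ge\Psi(h,V)$ in the first case and $\limsup I_N(h+k_N)\le\Psi(h,V)$ in the second. Together these also give attainment.

*Step 2: separating the atoms.* Define
$$e_t(s,w)(\tau)=t^{-1}\big(\mathbf 1\{s+tw>\tau\}-\mathbf 1\{s>\tau\}\big),$$
so that $\|e_t(s,w)-e_t(s,w')\|_1=|w-w'|$. Up to $o(1)$ in $L^1(\mathbb R)$,
$$k_N=\sum_a(2a-1)\,\mathbb E\,e_t(\pi_a(X),U_{a,N}),\qquad U_{a,N}=D\pi_a(X)^TV_N.$$
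For the upper bound we may also replace $U_{a,N}$ by $U_a$.

Let $\mathcal O=\mathcal C^c\setminus\mathcal A$. Split this expression as $\sum_{s\in\mathcal A}k_N^s+k_N^{\mathcal O}+k_N^{\mathcal C}$, according to whether the score equals $s$, lies in $\mathcal O$, or lies in $\mathcal C\setminus\mathcal A$. For finite $F\subset\mathcal A$, dropping the atoms outside $F$ changes both $k_N$ and $\Psi$ by at most $C\sqrt{c\,\mu(\mathcal A\setminus F)}$. So it suffices to keep a fixed $F$.

Let $J_N$ be the $\sqrt t$-neighborhood of $F$. The $L^1$ mass of $k_N^s$ outside $[s-\sqrt t,s+\sqrt t]$ is at most $\sum_a\mathbb E[|U_{a,N}|;|U_{a,N}|>t^{-1/2}]$, which tends to zero. The mass of $k_N^{\mathcal O}+k_N^{\mathcal C}$ on $J_N$ is at most
$$\sum_a\mathbb E\big[|U_{a,N}|;\ \pi_a\notin\mathcal A,\ \operatorname{dist}(\pi_a,F)\le\sqrt t+t|U_{a,N}|\big]\to0 .$$
Also $\int_{J_N}|h|\to0$. Since $I_N$ is 1-Lipschitz and additive on functions with disjoint supports,
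$$I_N(h+k_N)=\sum_{s\in F}I_N(k_N^s)+I_N(h+k_N^{\mathcal O}+k_N^{\mathcal C})+o(1). \tag{10}$$

*Step 3: the atoms.* The substitution $\tau=s+ty$ gives
$$I_N(k_N^s)=\int\big(|H_N(s+ty)+k_{s,V_N}(y)|-|H_N(s+ty)|\big)\,dy.$$
By (9), the laws of $U_{a,N}$ on $\{\pi_a=s\}$ converge weakly. Their second moments are bounded, so $k_{s,V_N}\to k_{s,V}$ in $L^1$. Moreover, $H_N(s+ty)\to H_s(y)$. Dominated convergence now gives the term indexed by $s$ in (2).

*Step 4: the remaining lower bound.* Take $g=\operatorname{sgn}H$ off $\mathcal C$ and $g=\operatorname{sgn}(h+j_V)$ on $\mathcal C$. Let $f$ be a primitive of $g$, so that
$$\int g\,e_t(s,w)=\frac{f(s+tw)-f(s)}t.$$
We have $f'=g$ at every point of $\mathcal O$, because $g$ is constant near such a point. We also have $f'=g$ Lebesgue almost everywhere. By Assumption 3.1, $f'(\pi_a)=g(\pi_a)$ almost surely on $\{\pi_a\notin\mathcal A,\ D\pi_a\ne0\}$, while $U_{a,N}=0$ when $D\pi_a=0$.

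Since $tU_{a,N}\to0$ in probability, uniform integrability and then (9) give
$$\int g\,(k_N^{\mathcal O}+k_N^{\mathcal C})=\sum_a(2a-1)\mathbb E[g(\pi_a)U_{a,N};\ \pi_a\notin\mathcal A]+o(1)\to\int g\,d\sigma_V .$$
By (5), the non-atomic term in (10) has lower limit at least $\int gh+\int g\,d\sigma_V$. This is the sum of the first two terms of (2).

*Step 5: the remaining upper bound.* First, $k_N^{\mathcal C}\to j_V$ in $L^1$. To see this, approximate $U_a\mathbf 1\{\pi_a\in\mathcal C\setminus\mathcal A\}$ in mean by simple variables that vanish wherever it does. Both sides change by at most the mean error. On each nonzero level set the score has a density, by Assumption 3.1. A level $w$ contributes $w$ times the convolution of this density with the uniform density between $0$ and $tw$, and that convolution converges in $L^1$.

Next, because $\mu$ has no atoms in $\mathcal O$,
$$t\|k_N^{\mathcal O}\|_\infty\le\sum_a\sup_\tau\mathbb P\big(\pi_a\in\mathcal O,\ |\pi_a-\tau|\le t|U_a|\big)\to0.$$
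Continuity of $H$ at the points of $\mathcal O$ gives $\int\operatorname{sgn}(H)k_N^{\mathcal O}\to\int\operatorname{sgn}(H)\,d\sigma_V$. For $\xi>0$, it also gives
$$\limsup_N\int_{|H|\le\xi}|k_N^{\mathcal O}|\le\omega(\xi):=\sum_a\mathbb E\big[|U_a|;\ 0<|H(\pi_a)|\le\xi\big],$$
and $\omega(\xi)\to0$ as $\xi\downarrow0$.

Put $\tilde k_N=k_N^{\mathcal O}\mathbf 1\{|H|>\xi\}$. For large $N$, both $H_N$ and $H_N+t\tilde k_N$ have the sign of $H$ on $\{|H|>\xi\}$. Hence
$$I_N(h+j_V+\tilde k_N)=\int\operatorname{sgn}(H)\tilde k_N+I_N^{H_N+t\tilde k_N}(h+j_V).$$
The function $H_N+t\tilde k_N$ vanishes on $\mathcal C$ and converges uniformly to $H$. By dominated convergence, the last term tends to $\int_{\mathcal C^c}\operatorname{sgn}(H)h+\int_{\mathcal C}|h+j_V|$. The required upper bound thus holds up to $2\omega(\xi)$. Let $\xi\downarrow0$. ∎

**Lemma A.3.** With probability at least $1-C\delta$, the conditional law of $Z^*$ can be coupled with the law of $Z_N$ so that their distance exceeds $\delta/4$ with probability at most $C\delta$.

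*Proof.* Let $m=\lceil\delta^{-4}\rceil$. Replace $\tau$ by $\lfloor m\tau\rfloor/m$ in the first coordinate of $\theta$. This changes each $\theta(x)$ by at most $2\delta^2$ in $\mathbb H$. It therefore changes $Z_N$ and $Z^*$ by at most $2\delta^2$ in root mean square. The new variables lie in a Euclidean space of dimension $m+1$. Let $\Sigma$ and $\hat\Sigma$ be their covariances.

Yurinskii's coupling (Pollard, 2002, Chapter 10) states the following. A sum of independent centered vectors $\zeta_i\in\mathbb R^k$ can be coupled within $3y$ of a Gaussian vector with the same covariance, except with probability $C_0b(1+|\log b|/k)$. Here $b=ky^{-3}\sum_i\mathbb E\|\zeta_i\|^3$, and $C_0$ is universal. With $y=\delta/48$ we have $b\le Cm\delta^{-3}N^{-1/2}\le C\delta$. So the discretized $Z_N$ can be coupled within $\delta/16$ of $\mathcal N(0,\Sigma)$, except with probability $C\delta$.

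The discretized $Z^*$ has conditional law $\mathcal N(0,\hat\Sigma)$. The Powers–Størmer inequality gives
$$\mathbb E\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm HS}^2\le\mathbb E\|\hat\Sigma-\Sigma\|_{\rm tr}\le C\sqrt{(m+1)/N}\le C\delta^6 .$$
With probability at least $1-C\delta^2$, the two Gaussian laws can thus be coupled within $\delta^2$ in root mean square. Gluing the couplings and applying Chebyshev's inequality finishes the proof. ∎

### A.3. Proof of Theorem 3.2

If $\beta=(\infty,\infty)$, then $L_\beta=0$ and $\hat P_N$ is feasible with probability tending to one. Assume otherwise.

The function $\Gamma$ of Lemma A.2 inherits joint convexity and the 1-Lipschitz property in $z$. It is continuous in $c$, by rescaling $V$ and using
$$|\Psi(h,V)-\Psi(h,V')|\le\sum_a\mathbb E|U_a-U_a'|.$$
Hence $L_\beta\le c$ if and only if $\Gamma(Z,c)\le0$, and a finite minimum in (3) is attained.

Pointwise convergence of 1-Lipschitz functions is uniform on compact sets. Lemma A.2, (6) and $Z_N\Rightarrow Z$ therefore give $\Gamma_N^{\hat P_N}(Z_N,c;v_N)\Rightarrow\Gamma(Z,c)$. By (4),
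$$\mathbb P(T_N\le c)\to\mathbb P(L_\beta\le c)\quad\text{whenever }\mathbb P(\Gamma(Z,c)=0)=0. \tag{11}$$

Gaussian measures on separable Banach spaces are log-concave (Borell, 1974). That is, if Borel sets satisfy $A\supset(1-w)A_0+wA_1$ with $0<w<1$, then
$$\mathbb P(Z\in A)\ge\mathbb P(Z\in A_0)^{1-w}\,\mathbb P(Z\in A_1)^w.$$
Put $\underline\Gamma(c)=\inf_{z\in\operatorname{supp}Z}\Gamma(z,c)$. The function $s\mapsto\log\mathbb P(\Gamma(Z,c)\le s)$ is finite and concave on $(\underline\Gamma(c),\infty)$, so it is continuous there. Thus (11) applies unless $\underline\Gamma(c)=0$.

The support of $Z$ is a linear space, so $\underline\Gamma$ is convex. It is nonincreasing, and negative somewhere by Assumption 3.2. It therefore has at most one zero, which proves (a).

Now fix the thresholds under the null. Then $\underline\Gamma(0)\le\Gamma(0,0)=0$, so $\underline\Gamma(c)<0$ for all $c>0$. If $L_\beta=c\in(0,\infty)$, continuity gives $\Gamma(Z,c)=0$, an event of probability zero. So there is no atom at $c$.

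The functional $\Psi(0,V)$ is positively homogeneous in $V$; for the atomic terms, rescale $u$. Hence $\Gamma(0,c)=\sqrt c\,\Gamma(0,1)$, and an improving velocity exists exactly when $\Gamma(0,1)<0$. In that case $\Gamma(Z,c)\le\|Z\|+\sqrt c\,\Gamma(0,1)$, so $L_\beta<\infty$ almost surely.

Conversely, suppose $L_\beta<\infty$ almost surely. By Assumption 3.2 and the symmetry of $Z$, there are $z,c$ with $\Gamma(z,c)<0$ and $\Gamma(-z,c)\le0$. Convexity gives $\Gamma(0,c)<0$. By (a), tightness of $T_N$ is equivalent to almost sure finiteness of $L_\beta$, which proves (b). ∎

*The sufficient conditions.* By continuity, it suffices to find $z\in\operatorname{supp}Z$ and $c$ with $\Gamma(z,c)<0$. Under (iii), take $z=0$ and $V=0$. Under (ii), take $z=0$ and a large multiple of an improving velocity.

Under (i), put $z_0=(Q_0-P)\theta$. The support of a centered Gaussian measure is the common kernel of the continuous linear functionals of zero variance. For such a functional $\ell$, the continuous function $\ell\circ\theta$ is constant on $\operatorname{supp}P$, so $\ell(z_0)=0$. Thus $z_0\in\operatorname{supp}Z$.

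If $\beta_1<\infty$, then $\Phi(P)=\epsilon$, and convexity gives $\Psi(H_{Q_0}-H,0)\le\Phi(Q_0)-\Phi(P)<0$. If $\beta_2<\infty$, then $(Q_0-P)M>0$. A large multiple of $z_0$, with $V=0$, therefore works. ∎

### A.4. Proofs of the Corollaries

*Corollary 3.3.* If neither constraint binds, both sides are zero. Otherwise, since there are no atoms, the constraints depend on $V$ only through $\mathbb E[V\mid X]$. Since $P(\partial\mathcal X)=0$, we may optimize over all of $L^2(P;\mathbb R^d)$. By (2),
$$w\Psi(h,V)=\max_g\Big\{\int gh+\mathbb E\big[(g(\pi_1)D\pi_1-g(\pi_0)D\pi_0)^TV\big]\Big\}.$$
Sion's theorem on the weakly compact ball of radius $\sqrt c$ gives
$$\Gamma(Z,c)=\sup_{w+\lambda=1,\ g}\Big\{\int g\overline H-\lambda\overline M-\sqrt c\,\big\|g(\pi_1)D\pi_1-g(\pi_0)D\pi_0-\lambda DM\big\|_{L^2(P)}\Big\}.$$
The least $c$ making this nonpositive is the stated supremum. For the last assertion, note that $\overline H$ and $j_V$ vanish almost everywhere outside the convex hull of $\operatorname{supp}\mu$. ∎

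*Corollary 3.4.* Apply Theorem 3.2 to the scores $\pi_1'=(1+\Delta)/2$ and $\pi_0'=1/2$, with tolerance $\epsilon_N/2$. For these scores, $\Phi(Q)=Q|\Delta|/2$.

Here $H(\tau)$ equals $P(\pi_1'>\tau)$ for $\tau\ge1/2$ and $-P(\pi_1'\le\tau)$ for $\tau<1/2$. So $\mathcal C$ meets the support of the law of $\pi_1'(X)$ in at most two points. Assumption 3.1 follows, and $j_V=\overline H=0$ almost everywhere on $\mathcal C$.

At an atom $s\ne1/2$, both $H_s$ and $H_s+k_{s,V}$ have the weak sign of $s-1/2$. At $s=1/2$, they have the sign of $u$, and the term equals $\mathbb E[|U_1|;\Delta=0]$. Summing the terms of (2) shows that $2\Psi$ is the stated expression. ∎

### A.5. Proof of Theorem 3.5

Let $\Omega_N$ be the event that $\|\hat H-H\|_\infty\le\kappa$, $|(\hat P_N-P)M|\le\kappa$, $\rho_N\le\delta/100$, and the coupling of Lemma A.3 exists. Note that $\eta=\delta^2$. The Dvoretzky–Kiefer–Wolfowitz, Hoeffding and Markov inequalities give $\mathbb P(\Omega_N^c)\le C\delta$.

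On $\Omega_N$, the function $\tilde H$ lies between $0$ and $H$, and $\|\tilde H-H\|_\infty\le2\kappa$. Write $\mathbb P^*$ for conditional probability given the data. We always have $\mathbb E^*\|Z^*\|\le C$.

**(a)** By enlarging $C$, we may assume $\eta\le1/4$. Under the null, $v_N(0)\le0$. On $\Omega_N$ we have $\hat\beta\le\beta_N$ coordinatewise, so $\hat v_N\ge v_N$ by (5).

Let $G(z,c)=\Gamma_N^P(z,c;v_N)$, which is a deterministic function. Suppose that $\Omega_N$ holds, $T_N^*\le c$ and $\eta\|Z^*\|\le\delta/100$. Then (4) and the left inequality in (7) give $G(Z^*,c)\le-3\delta/4$. By Lemma A.3, on $\Omega_N$ and for all $c$,
$$\mathbb P^*(T_N^*\le c)\le F_N(c)+C_1\delta,\qquad F_N(c):=\mathbb P\big(G(Z_N,c)\le-\delta/2\big).$$
Thus, on $\Omega_N$, the critical value $\hat q$ is at least the deterministic number
$$c_0=\inf\{c\ge0:F_N(c)\ge1-\alpha-C_1\delta\}.$$

If $c_0=\infty$, the test does not reject on $\Omega_N$. Otherwise take $c>c_0$. By (4) and the right inequality in (7), $T_N\le c$ whenever $G(Z_N,c)\le-\delta/2$ and $\rho_N+\eta\|Z_N\|\le\delta/4$. Hence $\mathbb P(T_N\le c)\ge1-\alpha-C\delta$. Letting $c\downarrow c_0$ proves (a).

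**(b)** Let $\beta^0\in\{0,\infty\}^2$ be the slack at $(r,\epsilon)$. Since $\mathbb P(L=0)<1$, at least one constraint binds. For thresholds $(r,\epsilon)+O(N^{-1/2})$ we have $\hat\beta\to\beta^0$ in probability, because $\kappa\to0$ and $\sqrt N\kappa\to\infty$.

Every subsequence has a further subsequence along which, almost surely, $\hat\beta\to\beta^0$ and $\Omega_N$ eventually holds. Fix such a data sequence. Then $Z^*\Rightarrow Z$ by Lemma A.3. Applying (6) and Lemma A.2 with $H_N=\tilde H$ gives
$$\Gamma_N^{\hat P_N}(Z^*,c;\hat v_N)+\delta\Rightarrow\Gamma(Z,c),$$
where $\Gamma$ has slack $\beta^0$. As in (11), $\mathbb P^*(T_N^*\le c)\to F(c):=\mathbb P(L\le c)$ for every $c>0$.

The function $F$ is continuous on $(0,\infty)$, tends to one, and has $F(0)<1-\alpha$. It is log-concave by the joint convexity of $\Gamma$. So it is strictly increasing wherever $0<F<1$, and it follows that $\hat q\to q$ in probability. Theorem 3.2 now gives both assertions.

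**(c)** For a constant $y>0$ and large $N$, let $Q=(1-y/\sqrt N)\hat P_N+(y/\sqrt N)Q_0$. Then $N\mathcal W_2^2(Q,\hat P_N)\le Cy\sqrt N$. Since $\|\hat H-\tilde H\|_1\le\kappa$,
$$I_N^{\tilde H}\big(y(H_{Q_0}-\hat H)\big)\le y\big(\Phi(Q_0)-\Phi(\hat P_N)+2\kappa\big).$$
Also $\hat\beta_1\ge y(\epsilon-\Phi(\hat P_N)-\kappa)$ and $\hat\beta_2\ge y(\hat P_NM-r-\kappa)$. Consequently,
$$\hat v_N\big(Z^*+\sqrt N(Q-\hat P_N)\theta\big)\le\|Z^*\|-y\min\{\epsilon-\Phi(Q_0)-3\kappa,\ Q_0M-r-\kappa\}.$$
For $y$ large enough, Markov's inequality gives $\hat q\le Cy\sqrt N$ for all large $N$.

On the other hand, $\mathcal F_{r,\epsilon}$ is closed and $\mathcal W_2(\hat P_N,P)\to0$ almost surely. So $T_N/N\to\mathcal R_{r,\epsilon}(P)>0$, and the test rejects with probability tending to one. ∎
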